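# A Short Proof of the Threshold Bound for Green Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In green bin packing, a unit bin filled to level $L$ costs $1+\beta(L-G)^+$. For $\beta G>1$, Bibbens, Sigrist, Sun, Kamali and Hajiesmaili bounded the asymptotic competitive ratio of AlmostAnyFit, and of Harmonic with at least three classes, when these algorithms use the reduced capacity $G+\tau$. We give a short, self-contained proof of this theorem for every $\tau\in[0,1-G]$, with an explicit additive constant. One linear estimate of the cost of a bin determines the item weights, so no parameter has to be optimized. We also reprove their upper bounds for NextFit and WorstFit when $\beta G>1$. For $\beta G\le1$ and full capacity, the argument recovers their AlmostAnyFit bound when $G\le 1/2$. For $G>1/2$ it produces an extra term, and an example shows that this term cannot be dropped in general.

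## 1 Introduction

Online bin packing asks for an assignment of arriving items to as few unit bins as possible. Bibbens et al. [1] introduced *green bin packing* to model servers whose capacity is only partly cheap. Each bin costs $1$ to open, its first $G$ units of space are free, and each further unit costs $\beta$. When $\beta G>1$, filling bins completely can be wasteful. They therefore run the classical algorithms with capacity $G+\tau$, for a chosen threshold $\tau$.

Their central result in this regime [1, Theorem 7.5] bounds the competitive ratio of AlmostAnyFit and Harmonic by a maximum of four functions of $\beta$, $G$ and $\tau$. Their choice of threshold for these algorithms rests on it, as does their guarantee of $1.75-\Omega(1/(\beta G))$. This paper gives a simpler proof of that theorem.

### 1.1 Contribution

*Results when $\beta G>1$.* Theorem 4.1 is [1, Theorem 7.5] over its whole range of parameters, including the separate bound for $\tau=1-G$. The complete proof is Section 4.2.1, and it uses no outside result. It also treats two situations that the original proof does not discuss: items larger than $G+\tau$, and optimal bins with three or more items larger than $(G+\tau)/2$. Theorem 4.2 adds the upper bounds for WorstFit and NextFit.

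*Results when $\beta G\le1$.* The same argument gives Theorem 5.1, which agrees with [1, Theorem 6.5] for $G\le1/2$ and has an extra term otherwise. At $G=2/3$ and $\beta=3/2$ the true ratio is $5/4$, whereas [1, Theorems 6.5 and 6.6] state the bound $7/6$.

**Table 1.** Upper bounds proved here. Harmonic has $K\ge3$ classes throughout.

| Algorithm | Parameters | Here | Counterpart in [1] |
|---|---|---|---|
| AlmostAnyFit$_\tau$, Harmonic$_\tau$ | $\beta G>1$, any $\tau$ | Theorem 4.1 | Theorem 7.5 |
| WorstFit$_\tau$ | $\beta G>1$, any $\tau$ | Theorem 4.2(a) | Theorem 7.4 |
| NextFit$_\tau$ | $\beta G>1$, any $\tau$ | Theorem 4.2(b) | Theorem 7.1 (upper bound) |
| AlmostAnyFit, Harmonic | $\beta G\le1$, $\tau=1-G$ | Theorem 5.1 | Theorem 6.5 (corrected) |

### 1.2 Overview of Techniques

*The original argument.* The proof in [1, Section 7.2.3 and Appendix D.3] gives each item its size as weight, plus a bonus $R$ if the item is large. For every $R$ it derives two piecewise estimates of weight per unit cost, with breakpoints $\mu_1(R)$ and $\mu_2(R)$. A further lemma orders these breakpoints, using derivatives and a numerically located root of a cubic. The theorem is then extracted by following the resulting curves as $R$ varies.

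*A linear estimate of the cost.* Let $C=G+\tau$, and let $p=1+\beta\tau$ be the cost of a bin of level $C$. When $\beta G>1$, a bin of level $L\le C$ costs at most $\max\{1,pL/C\}$. So we charge volume at the rate $q/C$, where $q=\max\{p,3/2\}$. This pays for every bin that is two-thirds full. All but a constant number of the algorithm's other bins contain an item larger than $C/2$. Such a bin is short by at most $(1-q/2)^+$, and we charge that amount to the item.

This fixes the weights in advance. Three terms of the theorem turn out to be one expression in $q$, and the fourth comes from optimal bins with several large items. The breakpoints, the lemma ordering them and the optimization over $R$ all disappear.

## 2 Related Work

Weighting arguments for bin packing go back to Garey, Graham and Ullman [3]. Johnson [4] introduced the AlmostAnyFit class, and Lee and Lee [5] introduced Harmonic. Weights made of a linear part and a bonus are standard. Sgall [6] uses them in a simple proof of the ratio $1.7$ for FirstFit and BestFit. Epstein [2, Section 2.2] uses a single bonus for items above $1/2$, in an analysis she relates to that of Simchi-Levi [7].

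The closest work is [1], which contains the only earlier proof of Theorem 4.1 that we know. Our weights are, up to scaling, the member $R=C(1/q-1/2)^+$ of the family used there. What is new is the direct determination of that member from the linear estimate, and the resulting bin-by-bin comparison.

Lemma 4.3, on bins that are less than two-thirds full, is a classical kind of statement (compare [4]) and also appears in [1]. The argument given there is the one for FirstFit, so we include a proof for the whole AlmostAnyFit class. Our NextFit proof keeps the pairing of consecutive bins from [1] and replaces its four types of bins by one inequality.

## 3 Model and Preliminaries

### 3.1 Problem Definition

Fix $G\in[0,1]$ and $\beta>0$. Items with sizes in $(0,1]$ arrive one at a time and are placed irrevocably into bins of capacity $1$. The *level* of a bin is the total size of its items. A used bin of level $L$ costs
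$$f(L)=1+\beta(L-G)^+,\qquad\text{where } t^+=\max\{t,0\}.$$
We write $\mathrm{ALG}$ for the total cost of an algorithm and $\mathrm{OPT}$ for the least cost of any packing of the same input. If $\mathrm{ALG}\le\rho\,\mathrm{OPT}+c$ on all inputs, with $c$ independent of the input, then the asymptotic competitive ratio is at most $\rho$.

### 3.2 Threshold algorithms

For $\tau\in[0,1-G]$, put
$$C=G+\tau,\qquad p=f(C)=1+\beta\tau .$$
An item is *large* if its size exceeds $C/2$, and *oversized* if it exceeds $C$. It *fits* in a bin if adding it leaves the level at most $C$. Each algorithm below keeps every oversized item alone in a bin and packs the other items as follows. The optimum may use the full capacity $1$.

- An AnyFit$_\tau$ algorithm opens a bin only when the item fits in no existing bin. WorstFit$_\tau$ is an example.
- An AlmostAnyFit$_\tau$ algorithm is an AnyFit$_\tau$ algorithm with one more restriction. If a single bin has the lowest level, it receives the item only when the item fits in no other existing bin. FirstFit$_\tau$ and BestFit$_\tau$ are examples.
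- Harmonic$_\tau$ has $K$ size classes: $(C/(i+1),C/i]$ for $1\le i<K$, and $(0,C/K]$ for $i=K$. Classes do not share bins. A class opens a new bin only if the item does not fit in its latest bin.
- NextFit$_\tau$ uses its current bin if the item fits, and otherwise opens a new current bin.

## 4 Threshold Algorithms when $\beta G>1$

### 4.1 Summary of results

**Theorem 4.1** ([1, Theorem 7.5]). *Let $\beta G>1$ and $\tau\in[0,1-G]$. Define*
$$\rho=\max\left\{\frac{7G+\tau}{4(G+\tau)},\;\; 1+\frac{(G-\tau)(1+\tau\beta)}{2(G+\tau)},\;\; \frac{G(1+\tau\beta)}{G+\tau},\;\; \frac{2}{1+\tau\beta}\right\},$$
*with the last term omitted when $\tau=1-G$. Then $\mathrm{ALG}\le\rho\,\mathrm{OPT}+c$ on every input, where $c=2$ for any AlmostAnyFit$_\tau$ algorithm and $c=K-1$ for Harmonic$_\tau$ with $K\ge3$.*

At $\tau=1-G$ the three remaining terms read
$$\frac{6G+1}{4},\qquad 1+\frac{(2G-1)(1+\beta(1-G))}{2},\qquad G(1+\beta(1-G)),$$
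as in [1]. Whenever the thresholds $\tau=1/\beta$ and $\tau=1/(2\beta)$ are at most $1-G$, they give respectively
$$\rho=\frac{2\beta G}{\beta G+1}\qquad\text{and}\qquad \rho=\max\left\{\frac43,\ \frac74-\frac{3}{4\beta G+2}\right\}.$$

The next theorem covers the other two algorithms. It is not needed for Theorem 4.1.

**Theorem 4.2** (upper bounds of [1, Theorems 7.4 and 7.1]). *Let $\beta G>1$ and $\tau\in[0,1-G]$. Then $\mathrm{ALG}\le\rho\,\mathrm{OPT}+1$ on every input, where*

*(a) $\rho=\max\{2,p\}\,G/C$ for any AnyFit$_\tau$ algorithm, including WorstFit$_\tau$;*

*(b) $\rho=\max\left\{\dfrac{pG}{C},\ \dfrac{(1+p)G}{G+2\tau},\ \dfrac{1+p}{p}\right\}$ for NextFit$_\tau$.*

### 4.2 Proofs

#### 4.2.1 Proof of Theorem 4.1

Call a bin of the algorithm's final packing *light* if it has no large item and its level is at most $2C/3$. The following lemma does not depend on $\beta$.

**Lemma 4.3.** *An AlmostAnyFit$_\tau$ packing has at most $2$ light bins. A Harmonic$_\tau$ packing with $K\ge3$ has at most $K-1$.*

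*Proof.* Under an AnyFit$_\tau$ algorithm, at any time at most one bin has level at most $C/2$. Indeed, if there were two, the first item of the later one would have fit in the earlier one.

Let $B$ be the earliest light bin of an AlmostAnyFit$_\tau$ packing, and let $B'$ be another light bin. The first item $x$ of $B'$ did not fit in $B$ and is not large, so $C/3<x\le C/2$. A second item of $B'$ would be smaller than $C/3$, and so would fit in $B$. But on its arrival $B'$ would be the unique lowest bin, so the algorithm could not choose $B'$. Hence $B'$ has level $x\le C/2$, and there is at most one such bin.

For Harmonic$_\tau$, bins of class $1$ contain a large item. Each bin of class $2$, except the last, holds two items larger than $C/3$. Each bin of a class $i\ge3$, except the last, had no room for an item of size at most $C/3$. So each of the classes $2,\dots,K$ has at most one light bin. ∎

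Now fix an input, the algorithm's packing and an optimal packing.

*Step 1: the cost of a bin.* On $[G,1]$, the quotient $f(L)/L=\beta-(\beta G-1)/L$ is increasing. It equals $1/G$ at $L=G$ and $p/C$ at $L=C$. Since $f=1$ on $[0,G]$, it follows that
$$f(L)\le\max\{1,\ pL/C\}\qquad\text{for } L\le C,\tag{1}$$
$$f(L)\ge\max\{1,\ L/G\}\qquad\text{for all } L,\tag{2}$$
$$f(L)\ge pL/C\qquad\text{for } L\ge C.\tag{3}$$
By (2) at $L=C$, we have $\rho\ge pG/C\ge1$.

*Step 2: oversized items.* Shrink every oversized item to size $C$ in both packings. An affected bin keeps a level of at least $C\ge G$, where $f$ has slope $\beta$. So both costs fall by the same amount $D\ge0$. As $\rho\ge1$, the inequality $\mathrm{ALG}-D\le\rho(\mathrm{OPT}-D)+c$ implies the theorem. The light bins do not change. We may therefore assume that every bin of the algorithm has level at most $C$.

*Step 3: weights.* Put
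$$q=\max\{p,3/2\},\qquad b=(1-q/2)^+ .$$
An item of size $x$ has weight $qx/C$, plus $b$ if it is large. A bin of level $L$ with $k$ large items thus has weight $W=qL/C+bk$.

The number $qG/C+b$ equals the first, second or third term of $\rho$, according as $p\le3/2$, $\;3/2\le p\le2$, or $p\ge2$. Hence
$$qG/C+b\le\rho.\tag{4}$$

*Step 4: bins of the algorithm.* Every bin has $W\ge pL/C$. A bin that is not light also has $W\ge1$: either $L>2C/3$ and $W\ge2q/3\ge1$, or it contains a large item and $W\ge q/2+b\ge1$. By (1), such a bin costs at most $W$, and a light bin costs at most $W+1$. By Lemma 4.3, $\mathrm{ALG}$ is at most the total weight plus $c$.

*Step 5: bins of the optimum.* If $k\le1$, then (2) and (4) give
$$W\le qL/C+b\le(qG/C+b)\,f(L)\le\rho f(L).$$
If $k\ge2$, then $L>kC/2\ge C$. This forces $C<1$, so the term $2/p$ is present in $\rho$. Using $k<2L/C$, then $q+2b=\max\{2,p\}$, and then (3), we get
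$$W\le(q+2b)\,L/C=\max\{2,p\}\,L/C\le\max\{2/p,\,1\}\,f(L)\le\rho f(L).$$
So the total weight is at most $\rho\,\mathrm{OPT}$. Together with Step 4, this proves the theorem. ∎

#### 4.2.2 Proof of Theorem 4.2

In both parts $\rho\ge pG/C\ge1$, so Steps 1 and 2 apply unchanged.

(a) All bins but at most one have level above $C/2$. By (1), each of these costs at most $\max\{2,p\}L/C=\rho L/G$, and the remaining bin costs at most $1+\rho L/G$. By (2), the total size divided by $G$ is at most $\mathrm{OPT}$.

(b) Give an item of size $x$ the weight $h(x)=x/G+(\beta-1/G)(x-G)^+$. This function is superadditive and at most $f$, so the total weight is at most $\mathrm{OPT}$.

List the algorithm's bins in order of opening. (If oversized items are packed without closing the current bin, list their bins last.) The level of each bin plus the first item of the next bin then exceeds $C$.

Scan the list. A bin of level $L>G$ forms a group alone. By (1), it costs at most $pL/C\le\rho L/G$, which is at most $\rho$ times its weight. A bin of level at most $G$ forms a group with its successor. At most one bin, of cost $1$, is left over.

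Consider a pair whose second bin has level $L$ and first item $x$. It costs $1+f(L)$, and its weight is at least
$$H(x,L)=\frac{C+L-x}{G}+\Big(\beta-\frac1G\Big)(x-G)^+ .$$
If $L\le G$, the ratio of cost to weight is at most $2G/C$. If $L>G$, replacing $x$ by $\max\{x,G\}$ does not increase $H$, so we may assume $G\le x\le L\le C$. On this triangle, both the cost and $H$ are affine. Their ratio is therefore largest at one of the vertices $(x,L)=(G,G),(G,C),(C,C)$, where it equals
$$\frac{2G}{C},\qquad\frac{(1+p)G}{G+2\tau},\qquad\frac{1+p}{p}.$$

It remains to check that $2G/C\le\rho$. With $\alpha=\tau/G$, we have $2G/C=2/(1+\alpha)\le(2+2\alpha)/(1+2\alpha)$. This last fraction is at most the second ratio above if $p\ge1+2\alpha$, and at most the third otherwise. ∎

## 5 Full-Capacity Algorithms when $\beta G\le1$

### 5.1 Summary of results

In this section $\tau=1-G$, so $C=1$ and the algorithms are the classical ones.

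**Theorem 5.1.** *Let $\beta G\le1$. Any AlmostAnyFit algorithm, and Harmonic with $K\ge3$, satisfies $\mathrm{ALG}\le\rho\,\mathrm{OPT}+c$, with $c$ as in Theorem 4.1 and*
$$\rho=\max\left\{\frac{f(1/2)+\frac34f(2/3)}{f(1)},\;\; f(1/2)+\tfrac32\big(G-\tfrac12\big)f(2/3)\right\}.$$
*If $G\le1/2$, the first term attains the maximum.*

Expanding $f$ shows that the first term is the piecewise bound of [1, Theorem 6.5]. The second term cannot be omitted in general.

**Proposition 5.2.** *For $G=2/3$ and $\beta=3/2$, the algorithms of Theorem 5.1 have asymptotic competitive ratio exactly $5/4$.*

At these parameters, [1, Theorems 6.5 and 6.6] both state the bound $7/6$. The discrepancy arises in the proof of [1, Proposition 6.8]. That proof assumes that adding equal amounts to a bin's weight and cost cannot lower their ratio, which fails when the ratio exceeds $1$. Theorem 7.5 of [1] is not affected.

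### 5.2 Proofs

#### 5.2.1 Proof of Theorem 5.1

Put $a=\frac32f(2/3)$ and $b=f(1/2)-a/2$. The quotient $f(L)/L$ is now nonincreasing on $(0,1]$. Hence $b\ge0$, $\;a\ge f(1)\ge\beta$, and $f(L)\le aL$ for $L\ge2/3$. Since $a\ge\beta$, we also have $f(L)\le f(1/2)+a(L-1/2)=aL+b$ for $L\ge1/2$.

Give an item of size $x$ the weight $ax$, plus $b$ if it is large. By these inequalities, every bin of the algorithm that is not light costs at most its weight. A light bin costs at most $1+\beta L\le1+aL$. By Lemma 4.3, $\mathrm{ALG}$ is at most the total weight plus $c$.

An optimal bin holds at most one large item, so it weighs at most $aL+b$. The ratio $(aL+b)/f(L)$ increases on $[0,G]$ and is monotone on $[G,1]$. It is therefore at most $\max\{(a+b)/f(1),\ aG+b\}=\rho$.

Finally, if $G\le1/2$, then $aG+b\le f(1/2)-\beta(1/2-G)=1\le(a+b)/f(1)$. ∎

#### 5.2.2 Proof of Proposition 5.2

Theorem 5.1 gives the upper bound $\max\{7/6,5/4\}=5/4$.

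For the lower bound, let $n$ be a multiple of $6$ and let $0<\varepsilon\le1/6$. Present $n$ items of size $1/6$, followed by $n$ items of size $1/2+\varepsilon$. Each algorithm fills $n/6$ bins completely, at cost $3/2$ each, and then opens $n$ bins of cost $1$. Its total cost is $5n/4$. Packing one item of each size per bin costs $n(1+3\varepsilon/2)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## 6 Concluding Remarks and Future Directions

The proof of Theorem 4.1 uses little about the cost function. Suppose that $G>0$, that $f$ is convex and equal to $1$ on $[0,G]$, and that $f(L)/L$ is nondecreasing on $[G,1]$. Then (1)–(3) hold with $p=f(C)$. In Step 2, shrinking an item $x>C$ saves the algorithm exactly $f(x)-f(C)$, and by convexity it saves the optimum at least as much. So Theorem 4.1 holds for these costs too, with $f(G+\tau)$ in place of $1+\tau\beta$.

We have not improved the bound of Theorem 4.1, and we have not revisited the lower bounds or the offline results of [1]. At $\tau=0$, the first term of $\rho$ is the classical estimate $7/4$, which comes from giving a bonus only to large items. Adding bonuses for smaller items, as in [6], is a natural way to try to lower that term.
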